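# A Short Proof of the Convergence Rates for Bayesian Regression with Covariate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Lee and Oh (2010) gives convergence rates for the Bayesian model averaging (BMA) estimator, the median probability model (MPM) estimator and the posterior in sparse principal component regression. We derive all three rates from one inequality: the inclusion probability times the normal density is uniformly of order at most $n^{-1/2}$. The proof takes about a page and needs only Markov's inequality and the usual normal tail bound. Two of the three original assertions are false in general, because their logarithmic factors are too small. Our theorem gives each assertion for exactly those growth rates of the dimension for which it is true, and gives the sharp replacement for all other growth rates.[^1]

[^1]: *AMS subject classifications*: Primary 62C10; secondary 62J05. *Key words and phrases*: Bayesian model averaging; median probability model; posterior convergence rate; spike and slab prior.

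## 1 Introduction

### 1.1 Motivation

In predicting summer precipitation from the output of a climate model, Lee and Oh (2010) faced a regression with 29 observations and 10,512 covariates. They asked which priors recover the mean response in such a problem. Their answer is that covariates must be selected, and its main support is their Theorem 4, which gives convergence rates under a variable selection prior. Its proof uses three lemmas, separate calculations for the BMA and MPM estimators, and a four-term decomposition of the posterior variance. The purpose of this paper is to obtain the rates by one short argument.

The closest other work concerns sparse normal means. Johnstone and Silverman (2004) bounded the risks of the posterior mean and median for heavy-tailed slabs. Castillo and Mismer (2018, Section 3.2) and Castillo and Szabó (2020, Lemma 5) bounded expected posterior moments for a fixed mixing weight. For continuous shrinkage priors, van der Pas, Salomond and Schmidt-Hieber (2016, Lemma A.6) bounded the risk at a zero coordinate by splitting a Gaussian integral at a threshold. These are bounds in expectation. They cannot give the whole of the present result, because for some dimensions the BMA loss is of smaller order than its expectation (Remark 3). We work with the tail probability of the estimator, which is both easier to bound and more informative.

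### 1.2 PCA Regression

Let $y_n\sim N(X_n\beta_n,\sigma^2I_n)$, where $\sigma^2$ is known and $X_n$ has rank $p=p_n\le n$. Let the columns of $U_n$ be the $p$ nonzero principal components of $X_n$, scaled to unit length. Put $t_n=U_n^Ty_n/\sqrt n$ and $\eta_n=U_n^TX_n\beta_n/\sqrt n$. Then

$$t_n\sim N\Big(\eta_n,\frac{\sigma^2}{n}I_p\Big),\tag{1}$$

and the prediction loss $\|X_n\hat\beta_n-X_n\beta_n\|^2/n$ equals $\|\hat\eta_n-\eta_n\|^2$. This is the reduction used by Lee and Oh.

The true value $\eta_n^0$ is sparse: $\eta_{ni}^0=0$ for $i>r$, where $r\le p$ is fixed. The symbols $P$, $\mathrm E$ and $O_p$ refer to the true model, while $\pi(\cdot\,|y_n)$ and $\mathrm E(\cdot\,|y_n)$ refer to the posterior. Throughout, $L=\log n$ and $\phi$ is the standard normal density.

### 1.3 Methodologies and Main Results

Under the variable selection prior the coordinates are independent, with

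$$\eta_{ni}\sim\pi_0\delta_0+\pi_1N(0,\sigma^2/\alpha),\tag{2}$$

where $\alpha>0$ and $\pi_0=1-\pi_1\in(0,1)$ are fixed. The BMA estimator is the posterior mean. The MPM estimator [Barbieri and Berger (2004)] is the posterior mean in the model that keeps the coordinates whose posterior inclusion probability exceeds $1/2$. Theorem 4 of Lee and Oh asserts that

$$\|\hat\eta_n^{BMA}-\eta_n^0\|^2=O_p\Big(\frac1n+\frac{pL^{3/8}}{n^{3/2}}\Big),\tag{A}$$

$$\|\hat\eta_n^{MPM}-\eta_n^0\|^2=O_p\Big(\frac1n+\frac{pL^{1/2}}{n^{3/2}}\Big),\tag{B}$$

and that, for every positive sequence $c_n\to0$,

$$\pi(\|\eta_n-\eta_n^0\|^2>c_n\,|y_n)=\frac1{c_n}O_p\Big(\frac1n+\frac{pL^{3/8}}{n^{3/2}}\Big).\tag{C}$$

**Assertions (A) and (C) are false in general**; both fail when $p=n$. The error is in Lemma 6 of that paper. For $Z\sim N(0,1)$,

$$\mathrm E\,e^{Z^2/2}I(|Z|\le c)=\sqrt{2/\pi}\;c,\qquad \mathrm E\,Z^2e^{Z^2/2}I(|Z|\le c)=\sqrt{2/\pi}\;c^3/3,$$

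whereas the lemma has $c^{1/4}$ and $c^{3/4}$ in place of $c$ and $c^3$. We refer throughout to the manuscript of March 24, 2010, and have not compared it with the later journal version.

Theorem 1 below yields (B) for all $p\le n$, and yields (A) and (C) for every sequence $p_n$ for which they hold. The qualitative conclusion of Lee and Oh stands: all three procedures are consistent even when $p=n$.

The proof rests on two observations. At a zero coordinate, both rescaled estimators are bounded by twice a variable $V$ satisfying $P(V>v)\le C/(\sqrt n\,v)$. At a nonzero coordinate, both squared errors are bounded by twice the posterior second moment about the truth. Hence the estimators need no separate treatment, the selection threshold is never computed, and no truncated Gaussian moment is evaluated.

Several ingredients are borrowed. Lee and Oh also separate the first $r$ coordinates, truncate the noise and apply Markov's inequality to the posterior. Bounding an inclusion probability by its odds and controlling estimators through the posterior second moment are standard; see Castillo and Mismer (2018, Sections 1 and 3.1). Lemma 1 is a version of the comparison between posterior probabilities and $P$-values in Berger and Sellke (1987). Truncating a heavy-tailed sum at the order of its largest term is classical.

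Section 2 states the rates and their sharpness. Section 3 contains the proofs, and Section 3.1 alone proves the main theorem.

## 2 Regression with Covariate Selection

### 2.1 Convergence Rates

Lee and Oh state only the sparsity condition, but their proof treats the nonzero coefficients as fixed numbers (see their Lemma 5(b)). We allow these coefficients to vary arbitrarily with $n$. Define

$$S=\Big\{i\le r:\ \frac{\sqrt n\,|\eta_{ni}^0|}{\sigma}-\sqrt L\to\infty\Big\},\qquad d_n=\frac1n+\frac{\|\eta_n^0\|^2}{n^2}+\sum_{i\le r,\ i\notin S}(\eta_{ni}^0)^2 .$$

If each of the first $r$ coefficients is either identically zero or bounded away from zero and infinity in absolute value, then $d_n=O(1/n)$. Also put

$$\rho_n=\min\Big(\frac{p^2}{n^2},\ \frac{pL^{1/2}}{n^{3/2}}\Big),\qquad \rho_n^*=\frac{pL^{3/2}}{n^{3/2}}.$$

**Theorem 1.** For model (1), prior (2), any $p\le n$ and any sparse sequence $(\eta_n^0)$:

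(a) $\|\hat\eta_n^{BMA}-\eta_n^0\|^2=O_p(d_n+\rho_n)$.

(b) $\|\hat\eta_n^{MPM}-\eta_n^0\|^2=O_p(d_n+\rho_n)$.

(c) $\displaystyle\sup_{c>0}\,c\,\pi(\|\eta_n-\eta_n^0\|^2>c\,|y_n)\le \mathrm E(\|\eta_n-\eta_n^0\|^2|y_n)=O_p(d_n+\rho_n^*)$.

**Remark 1.** Suppose $d_n=O(1/n)$. Both estimators have the parametric rate $n^{-1/2}$ when $p=O(\sqrt n)$. When $p=n$, the theorem gives the rate $L^{1/4}n^{-1/4}$ for the estimators and $L^{3/4}n^{-1/4}$ for the posterior.

**Remark 2.** Neither of the last two terms of $d_n$ can be dropped. Take $p=r=1$. If $\eta_{n1}^0=n$, the loss of either estimator tends to $\alpha^2$ in probability. If $\eta_{n1}^0=(\sigma/2)\sqrt{L/n}$, the inclusion probability tends to zero in probability and the loss is of order $L/n$. So some restriction on the coefficients is necessarily implicit in the original theorem.

### 2.2 Sharpness of the Rates

The next theorem shows that $\rho_n$ in (a) and $\rho_n^*$ in (c) cannot be improved whenever they dominate $1/n$. It is not used in the proof of Theorem 1.

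**Theorem 2.** In the setting of Theorem 1, there is a constant $\kappa>0$ for which the following hold, along the full sequence or any subsequence.

(a) If $p/\sqrt n\to\infty$, then for all large $n$,
$$P\big(\|\hat\eta_n^{BMA}-\eta_n^0\|^2\ge\kappa\rho_n\big)\ge1/12 .$$

(b) If $pL^{3/2}/\sqrt n\to\infty$, there is a nonrandom positive sequence $c_n\to0$ such that, with probability tending to one,
$$c_n\,\pi(\|\eta_n-\eta_n^0\|^2>c_n\,|y_n)\ge\kappa\rho_n^*.$$

**Corollary 1.** Suppose $d_n=O(1/n)$. Then (B) holds for all $p\le n$, (A) holds if and only if $p=O(\sqrt n\,L^{3/8})$, and (C) holds if and only if $p=O(\sqrt n/L^{3/2})$. Each of them, when true, follows from Theorem 1.

**Remark 3.** Integrating the tail bound (11) below shows that the expected BMA loss is at least a constant times $(p-r)L^{1/2}/n^{3/2}$. For $p\asymp\sqrt n$ and fixed coefficients, the expected loss is thus at least of order $L^{1/2}/n$. Yet the loss itself is $O_p(1/n)$. In this case (A) is true but cannot be deduced from a bound on the risk.

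**Remark 4.** The posterior can converge more slowly than its mean. Castillo and Mismer (2018) found a discrepancy of this kind for empirical Bayes posteriors with Laplace slabs.

## 3 Proofs of Main Results

Rescale by setting $\theta_i=\sqrt n\,\eta_{ni}/\sigma$, $\theta_i^0=\sqrt n\,\eta_{ni}^0/\sigma$ and $T_i=\sqrt n\,t_{ni}/\sigma$. Then $T_i=\theta_i^0+Z_i$ with $Z_i$ independent $N(0,1)$, and squared errors are multiplied by $n/\sigma^2$. Put

$$s=\frac n{n+\alpha},\qquad k=\frac{\pi_1}{\pi_0}\sqrt{\frac\alpha{n+\alpha}}\asymp n^{-1/2}.$$

By Bayes' formula, the $\theta_i$ are independent given $y_n$, with

$$\theta_i\,|\,y_n\sim(1-w_i)\delta_0+w_iN(sT_i,s),\qquad w_i=w(T_i),\qquad \frac{w(x)}{1-w(x)}=ke^{sx^2/2}.\tag{3}$$

The rescaled BMA and MPM estimators have coordinates $sT_iw_i$ and $sT_iI(w_i>1/2)$. Since $w$ is at most its odds and $s<1$, we have the basic inequality

$$w(x)\phi(x)\le k/2\quad\text{for all }x.\tag{4}$$

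Since $(1-s)L\to0$, the odds at $x=\sqrt L$ have a positive limit:

$$ke^{sL/2}\to\pi_1\sqrt\alpha/\pi_0.\tag{5}$$

### 3.1 Proof of Theorem 1

We use the normal tail bound $P(|Z|>x)\le2\phi(x)/x$ for $x>0$.

**Lemma 1.** Let $V=|Z|w(Z)$ with $Z\sim N(0,1)$. Then $P(V>v)\le k/v$ for all $v>0$.

*Proof.* The function $w$ is even, and $xw(x)$ increases continuously from $0$ to $\infty$ on $[0,\infty)$. Choose $x$ with $xw(x)=v$. By (4),

$$P(V>v)=P(|Z|>x)\le\frac{2\phi(x)}x=\frac{2w(x)\phi(x)}v\le\frac kv.\qquad\square$$

*Proof of Theorem 1.* The inequality in (c) is Markov's inequality. By (3), the contribution of coordinate $i$ to the rescaled posterior second moment is

$$R_i=\mathrm E\big((\theta_i-\theta_i^0)^2|y_n\big)=(1-w_i)(\theta_i^0)^2+w_i\big\{(sT_i-\theta_i^0)^2+s\big\}.\tag{6}$$

Let $G=\{\max_{i\le p}|Z_i|\le\sqrt{2L}\}$. As $p\le n$, the normal tail bound gives $P(G^c)\le(\pi L)^{-1/2}\to0$.

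*The estimators at $i>r$.* Both are at most $2V_i$ in absolute value, where $V_i=|Z_i|w(Z_i)$. Let $M=\max_{i\le p}V_i$. Lemma 1 and the union bound give $M=O_p(pk)$, and $M\le\sqrt{2L}$ on $G$. Thus $M=O_p(b)$ with $b=\min(pk,\sqrt L)$. Lemma 1 also gives

$$\mathrm E\min(V_i,b)^2=\int_0^b2vP(V_i>v)\,dv\le2kb.$$

Hence, by Markov's inequality,

$$\sum_{i>r}V_i^2\le\Big(1+\frac Mb\Big)^2\sum_{i>r}\min(V_i,b)^2=O_p(pkb)=O_p(n\rho_n).\tag{7}$$

*The posterior at $i>r$.* On $G$ we have $R_i\le(2L+1)w_i$. Integrating (4) over $|x|\le\sqrt{2L}$ gives $\mathrm E(w_iI_G)\le k\sqrt{2L}$. Hence

$$\sum_{i>r}R_i=O_p(pkL^{3/2})=O_p(n\rho_n^*).\tag{8}$$

*The coordinates $i\le r$.* The squared error of the posterior mean is at most $R_i$. That of the MPM estimator is at most $2R_i$ by (6), because it uses a mixture component of weight at least $1/2$. As $r$ is fixed, it remains to show that

$$R_i=O_p(nd_n).\tag{9}$$

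Since $sT_i-\theta_i^0=sZ_i-(1-s)\theta_i^0$, the second term of (6) is at most $2Z_i^2+2(\alpha\theta_i^0/n)^2+1=O_p(nd_n)$. If $i\notin S$, the first term is at most $(\theta_i^0)^2\le nd_n/\sigma^2$. If $i\in S$, then with probability tending to one both $|T_i|\ge\sqrt L+1$ and $|T_i|\ge|\theta_i^0|/2$. On that event $T_i^2-L\ge|T_i|\ge|\theta_i^0|/2$, so (3) and (5) give

$$(1-w_i)(\theta_i^0)^2\le\frac{(\theta_i^0)^2}{ke^{sT_i^2/2}}\le\frac{(\theta_i^0)^2e^{-s|\theta_i^0|/4}}{ke^{sL/2}}\to0 .$$

This proves (9). After multiplication by $\sigma^2/n$, (7) and (9) give (a) and (b), while (8) and (9) give (c). $\square$

### 3.2 Proofs of Theorem 2 and Corollary 1

Throughout this subsection $n$ is large. We first reverse (4) and Lemma 1. By (3),

$$w(x)\phi(x)=\frac{ke^{-(1-s)x^2/2}}{\sqrt{2\pi}\,(1+ke^{sx^2/2})},$$

which decreases in $|x|$. By (5), there is a constant $\gamma>0$ with $w(\sqrt L)\ge3\gamma$. Since $\phi(\sqrt L)=(2\pi n)^{-1/2}$,

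$$w(x)\phi(x)\ge\gamma/\sqrt n\quad\text{for }|x|\le\sqrt L.\tag{10}$$

If $1\le v\le\gamma\sqrt L$, the solution of $xw(x)=v$ lies in $[1,\sqrt L]$. For $x\ge1$, the standard lower tail bound gives $P(|Z|>x)\ge2x\phi(x)/(1+x^2)\ge\phi(x)/x$. The calculation in Lemma 1 therefore yields

$$P(V>v)\ge\frac{\gamma}{\sqrt n\,v}\quad\text{for }1\le v\le\gamma\sqrt L.\tag{11}$$

We also need a case of the Paley–Zygmund inequality.

**Lemma 2.** If $N$ is a sum of independent Bernoulli variables and $\mathrm EN\ge a>0$, then $P(N>a/2)\ge a/\{4(1+a)\}$.

*Proof.* Let $\mu=\mathrm EN$, so that $\mathrm EN^2\le\mu+\mu^2$. By the Cauchy–Schwarz inequality,

$$\mu/2\le\mathrm E\,NI(N>\mu/2)\le\{(\mu+\mu^2)P(N>\mu/2)\}^{1/2}.$$

Thus $P(N>a/2)\ge\mu/\{4(1+\mu)\}\ge a/\{4(1+a)\}$. $\square$

*Proof of Theorem 2.* Put $u=p/\sqrt n$. In both parts $p\to\infty$, so we may assume $p-r\ge p/2$.

(a) Take $v=\gamma\min(u,\sqrt L)$, which tends to infinity, and let $N$ count the indices $i>r$ with $V_i>v$. By (11), $\mathrm EN\ge a:=\gamma u/(2v)\ge1/2$. Lemma 2 gives $N>a/2$ with probability at least $1/12$. On this event,

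$$\|\hat\eta_n^{BMA}-\eta_n^0\|^2\ge\frac{\sigma^2s^2v^2}{n}\cdot\frac a2=\frac{\sigma^2s^2\gamma^2}4\,\rho_n .$$

(b) Let $J=[\sqrt L/4,\sqrt L/2]$, $W=\sum_{i>r}w_iI(Z_i\in J)$ and $a=\gamma u\sqrt L/32$. By (10), $\mathrm EW\ge4a$, and by hypothesis $aL\to\infty$. The summands of $W$ are independent and lie in $[0,kn^{1/8}]$, so

$$\frac{\mathrm{Var}\,W}{(\mathrm EW)^2}\le\frac{kn^{1/8}}{4a}=O(Ln^{-3/8})\to0 .$$

By Chebyshev's inequality, $P(W\ge2a)\to1$.

Fix data with $W\ge2a$, and let $N$ count the indices $i>r$ with $Z_i\in J$ and $\theta_i>sZ_i$. Under the posterior (3), $N$ is a sum of independent Bernoulli variables and has mean $W/2\ge a$. If $N>a/2$, then also $N\ge1$, so $3N>1+a$. Each counted index has $\theta_i^2>s^2L/16$. Hence $N>a/2$ implies

$$\|\eta_n-\eta_n^0\|^2>c_n:=\frac{\sigma^2s^2L(1+a)}{48n}.$$

The sequence $c_n$ is nonrandom, and it tends to zero because $p\le n$. Lemma 2, applied to the posterior, gives

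$$c_n\,\pi(\|\eta_n-\eta_n^0\|^2>c_n\,|y_n)\ge\frac{\sigma^2s^2La}{192\,n}=\frac{\sigma^2s^2\gamma}{6144}\,\rho_n^*.$$

Since $s\to1$, both parts follow. The argument is unchanged along a subsequence. $\square$

*Proof of Corollary 1.* With $u=p/\sqrt n$ we have $n\rho_n=u\min(u,\sqrt L)$ and $n\rho_n^*=uL^{3/2}$. The rate in (A) and (C), multiplied by $n$, is $1+uL^{3/8}$. Thus Theorem 1 gives (B) always, (A) when $u=O(L^{3/8})$, and (C) when $uL^{3/2}=O(1)$.

If $u/L^{3/8}$ is unbounded, it tends to infinity along a subsequence. Along that subsequence,

$$\frac{n\rho_n}{1+uL^{3/8}}\ge\frac12\min\big(uL^{-3/8},L^{1/8}\big)\to\infty,$$

so Theorem 2(a) contradicts (A). Likewise, if $uL^{3/2}\to\infty$ along a subsequence, then along it

$$\frac{n\rho_n^*}{1+uL^{3/8}}\ge\frac12\min\big(uL^{3/2},L^{9/8}\big)\to\infty.$$

So (C) fails for the sequence $c_n$ of Theorem 2(b), extended by $c_n=1/n$ off the subsequence. $\square$
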